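\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{On the Exact Learning-Rate Condition for Differential\\ Temporal Difference Learning with Local Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Visit counts are a standard device in the convergence theory of average-reward reinforcement learning.
With such a local clock, the $n$-th update of a state uses the learning rate $\alpha_n$.
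Differential temporal difference (TD) learning can be unstable when the local clock is removed.
This work determines when the local clock itself works.
Among nonincreasing Robbins--Monro schedules with $\alpha_n/\alpha_{2n}$ bounded, differential TD with a local clock is almost surely stable in every finite problem if and only if $1+n\alpha_n$ is slowly varying on average.
Every other schedule diverges almost surely in some problem.
The divergent schedules include step decays that stay within one percent of $1/n$.
They also include $n^{-\beta}$ for all $\beta\in(1/2,1)$, where the local clock causes divergence in on-policy problems that a global clock solves.
If the behavior policy may change over time, the exact condition becomes $n\alpha_n\to0$ on average, so even $1/n$ fails.
\end{abstract}

\section{Introduction}

A tabular reinforcement learning (RL) algorithm can index its learning rate by the time step (a global clock) or by the number of visits to the current state (a local clock).
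For discounted $Q$-learning with a local clock, the Robbins--Monro conditions are enough for convergence \citep{tsitsiklis1994}, and polynomial rates $n^{-\beta}$ can be much faster than $1/n$ \citep{evendar2003}.

Average-reward theory asks for more.
The convergence theorems for RVI $Q$-learning \citep{abounadi2001} and for differential TD and differential $Q$-learning \citep{wan2021} use a local clock together with two extra conditions from \citet{borkar1998}.
One restricts the partial sums of the learning rates.
The other requires certain random ratios of accumulated learning rates to converge.
Together they make the algorithm behave like its synchronous version.

\citet{blaser2026} prove that on-policy differential TD also converges with a global clock.
\citet{antrobius2026} show that off-policy, a global clock can make the associated ODE unstable, and in their experiments a local clock with rates of order $n^{-0.6}$ restores convergence.
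These results suggest that the local clock is the safe choice and that the extra conditions are technical.
So which learning rates does a local clock actually protect?

We answer this question with a necessary and sufficient condition.
Differential TD with a local clock is stable in every finite problem exactly when $1+n\alpha_n$ is slowly varying on average (Theorem~\ref{thm:main}).
When the condition fails, the stochastic iterates themselves are almost surely unbounded in some problem.
Three consequences stand out.
\begin{itemize}
\item \emph{A local clock can be the cause of divergence.}
For every $\beta\in(1/2,1)$, there is an on-policy problem in which the rate $n^{-\beta}$ converges with a global clock and diverges with a local clock.
\item \emph{The order of decay does not decide the matter.}
For every $b>1$, the step decay $\alpha_n=b^{-\lfloor\log_bn\rfloor}$ diverges in some problem, although $1/n\le\alpha_n<b/n$.
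\item \emph{The rate $1/n$ does not survive a changing behavior policy.}
To be stable under all persistent exploration, a schedule must have $n\alpha_n\to0$ on average, and this is also enough (Theorem~\ref{thm:persistent}).
\end{itemize}

The main difficulty is necessity.
For a schedule such as step decay, all states receive the same learning rate in the long run, and the averaged ODE is stable.
We show that two states whose clocks fluctuate against each other act like a single state with a slower clock, and that one slow state can destabilize a long cycle.
A subharmonicity argument then shows that irregular stretches of the schedule cannot cancel the growth.

\section{Background}

We consider a finite Markov Decision Process (MDP) with state space $\fS$.
At time $t$, the agent takes an action $A_t$ in state $S_t$ and receives a bounded reward $R_{t+1}$ whose law depends on $(S_t,A_t)$.
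The target policy $\pi$ has an irreducible transition matrix $P_\pi$ and mean reward vector $r_\pi$.
Unless stated otherwise, actions come from a stationary behavior policy $\mu$ that covers $\pi$ and induces an irreducible chain with stationary distribution $d_\mu$.
We write $e$ for the all-one vector and $e_s$ for a standard basis vector.

With $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$ and a hyperparameter $\eta>0$, differential TD \citep{wan2021} is
\begin{align*}
\delta_t&=R_{t+1}-\hat J_t+v_t(S_{t+1})-v_t(S_t),\\
v_{t+1}&=v_t+a_t\rho_t\delta_te_{S_t},\qquad \hat J_{t+1}=\hat J_t+\eta a_t\rho_t\delta_t.
\end{align*}
Given a schedule $\{\alpha_n\}_{n\ge1}$, the global clock sets $a_t=\alpha_{t+1}$.
The local clock, which is our default, sets $a_t=\alpha_{\nu(S_t,t)}$, where $\nu(s,t)$ counts the visits to $s$ at times $0,\dots,t$.
A \emph{problem} consists of an MDP, the two policies, and $\eta$.

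The quantity $\hat J_t-\eta e^\top v_t$ never changes, so we can eliminate $\hat J_t$.
Let
\[
H\doteq I-P_\pi+\eta ee^\top.
\]
The eigenvalues of $H$ are $\eta|\fS|$ and the nonzero eigenvalues of $I-P_\pi$, and all have positive real parts.
The solution $v_*$ of $Hv_*=r_\pi-(\hat J_0-\eta e^\top v_0)e$ is the differential value function up to an additive constant.
The error $x_t\doteq v_t-v_*$ satisfies
\[
x_{t+1}=(I-a_tB_t)x_t+a_t\xi_t,\qquad B_t\doteq\rho_te_{S_t}(e_{S_t}-e_{S_{t+1}}+\eta e)^\top.
\]
Here $B_t$ and $\xi_t$ are bounded.
With $\fF_t$ the history up to $S_t$, we have $\E[B_t|\fF_t]=e_{S_t}e_{S_t}^\top H$ and $\E[\xi_t|\fF_t]=0$.
The difference between two runs on the same data is carried from time $t$ to time $u$ by
\[
\Phi(t,u)\doteq(I-a_{u-1}B_{u-1})\cdots(I-a_tB_t).
\]

\begin{definition}
A schedule is \emph{stable} if in every problem, almost surely, $\lim_{u\to\infty}\Phi(t,u)=0$ for all $t$.
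It is \emph{convergent} if $v_t\to v_*$ almost surely in every problem and from every initialization.
It is \emph{divergent} if in some problem, $\sup_t\norm{v_t}=\infty$ almost surely from every initialization.
\end{definition}

The following conditions are among those of \citet{borkar1998}, and we impose them throughout.
\begin{assumption}\label{ass}
The schedule is positive and nonincreasing, $\sum_n\alpha_n=\infty$, $\sum_n\alpha_n^2<\infty$, and $\sup_n\alpha_n/\alpha_{2n}<\infty$.
\end{assumption}

For real $t>0$, define
\[
\alpha(t)\doteq\alpha_{\lceil t\rceil},\quad
\tau(t)\doteq\int_0^t\alpha(u)\,du,\quad
\phi(t)\doteq t\alpha(t),\quad
\ell(t)\doteq1+\phi(t),\quad
\psi(t)\doteq\frac{\phi(t)}{\ell(t)}.
\]
The function $\ell$ is \emph{slowly varying} if $\ell(ct)/\ell(t)\to1$ for every $c\in(0,1)$.
The letter $C$ denotes constants that do not depend on time but may depend on the sample path.

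\section{When Does a Local Clock Balance the Updates?}

By time $t$, state $s$ has accumulated a total learning rate of about $\tau(d_\mu(s)t)$.
Its clock therefore runs at speed $\phi(d_\mu(s)t)/t$.
The speeds of different states agree when $\phi$ is nearly unchanged by rescaling its argument.
Their disagreement is harmless when $\phi$ is small, since the clocks then stay close together.
The function $\ell$ captures both effects.

\begin{theorem}[Exact Learning-Rate Condition]\label{thm:main}
Say that $\ell$ is slowly varying on average if
\begin{equation}\label{eq:sv}
\lim_{t\to\infty}\frac1{\tau(t)}\int_0^t\alpha(u)\left|\frac{\ell(cu)}{\ell(u)}-1\right|du=0\qquad\text{for every }c\in(0,1).
\end{equation}
\begin{enumerate}
\item[(a)] A schedule is stable if and only if \eqref{eq:sv} holds.
\item[(b)] If \eqref{eq:sv} fails, the schedule is divergent.
\item[(c)] The schedule is convergent if $\ell$ is slowly varying, or if \eqref{eq:sv} holds and $n\alpha_n$ is bounded.
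\item[(d)] If $n\alpha_n/\log n\to\infty$ and $\ell$ is not slowly varying, the schedule is divergent.
\end{enumerate}
\end{theorem}

Thus convergence is equivalent to \eqref{eq:sv} when $n\alpha_n$ is bounded, and to slow variation of $\ell$ when $n\alpha_n/\log n\to\infty$.
A regularly varying schedule of index $-\beta$ is convergent if $\beta=1$.
It is divergent if $\beta<1$, because then $\ell(ct)/\ell(t)\to c^{1-\beta}$.
For the step decay $b^{-\lfloor\log_bn\rfloor}$, take $c=b^{-1/2}$.
Then $\phi(ct)/\phi(t)$ is always an odd power of $\sqrt b$, while $\phi$ is eventually bounded away from zero, so \eqref{eq:sv} fails.

We also allow the behavior policy to depend on time and history, with $\rho_t$ computed from the current action probabilities.
Call such behavior \emph{persistent} if it covers $\pi$, the ratios $\rho_t$ are uniformly bounded, and $\liminf_t\nu(s,t)/t>0$ almost surely for every $s$.
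Stationary behavior is a special case.

\begin{theorem}[Changing Behavior]\label{thm:persistent}
A schedule is stable under every persistent behavior if and only if
\begin{equation}\label{eq:zero}
\int_0^t\alpha(u)\psi(u)\,du=o(\tau(t)).
\end{equation}
If \eqref{eq:zero} holds and $n\alpha_n$ is bounded, then $v_t\to v_*$ almost surely under every persistent behavior.
If \eqref{eq:zero} fails, there is a problem with persistent behavior in which $\{v_t\}$ is unbounded with positive probability.
\end{theorem}

Equivalently, \eqref{eq:zero} says that $\sum_{n\le t}\alpha_n\min(1,n\alpha_n)=o(\sum_{n\le t}\alpha_n)$.
It holds for $1/(n\log(n+1))$ and fails for $1/n$.

We prove the positive statements in this section and the negative ones in Section~\ref{sec:counter}.
Both rest on a comparison with an ODE.

\begin{lemma}\label{lem:track}
Let the behavior be persistent.
For each $s$, let $\bar\nu_s$ be piecewise linear, with $\bar\nu_s(0)=0$ and slopes in $[c,1]$ for some $c>0$.
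Let $\Psi(t,u)$ be the transition matrix of
\begin{equation}\label{eq:ode}
\frac{dx}{dt}=-\diag\big(\bar\nu_s'(t)\,\alpha(\bar\nu_s(t))\big)Hx,
\end{equation}
and let $D_s(t)\doteq\tau(\bar\nu_s(t))-\tau(\nu(s,t-1))$.
The following hold almost surely.
\begin{enumerate}
\item[(i)] For every $L$ there is $C$ such that, as $t\to\infty$ with $0\le\tau(u)-\tau(t)\le L$,
\[
\norm{\Phi(t,u)-\Psi(t,u)}\le C\max_s\max_{t\le j\le u}|D_s(j)-D_s(t)|+o(1).
\]
\item[(ii)] We have $D_s(t)\to0$ if the behavior is stationary and $\bar\nu_s(t)=d_\mu(s)t$, or if the states $S_t$ are independent with $\Pr(S_t=s)=\bar\nu_s(t+1)-\bar\nu_s(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Persistence and Assumption~\ref{ass} give $a_j\le C\alpha(j)$.
So on $[t,u]$, the sequences $j\mapsto\Phi(t,j)$ and $j\mapsto\Psi(j,u)$ have uniformly bounded norm and total variation.
Let
\[
Z_t\doteq\diag(D_s(t))H-\sum_{j<t}a_j\big(B_j-\E[B_j|\fF_j]\big).
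\]
The martingale here converges because $\sum_ja_j^2\le|\fS|\sum_n\alpha_n^2$.
We have $\Phi(j,j+1)-\Psi(j,j+1)=Z_{j+1}-Z_j+O(\alpha(j)^2)$, and hence
\[
\Phi(t,u)-\Psi(t,u)=\sum_{j=t}^{u-1}\Psi(j+1,u)\big(Z_{j+1}-Z_j+O(\alpha(j)^2)\big)\Phi(t,j).
\]
Summation by parts bounds this by $C\max_{t\le j\le u}\norm{Z_j-Z_t}+o(1)$, which proves (i).

In both cases of (ii), $\nu(s,t-1)-\bar\nu_s(t)$ is a martingale with bounded increments plus a bounded term.
In the stationary case this follows from Poisson's equation.
Doob's inequality gives
\[
\sum_k\alpha(2^k)^2\,\E\max_{t\le2^{k+1}}|\nu(s,t-1)-\bar\nu_s(t)|^2\le C\sum_k2^k\alpha(2^k)^2<\infty.
\]
Therefore $|D_s(t)|\le C\alpha(t)|\nu(s,t-1)-\bar\nu_s(t)|\to0$.
\end{proof}

\begin{proof}[Proof of the positive statements in Theorems~\ref{thm:main} \& \ref{thm:persistent}]
Choose $L$ with $\norm{\exp(-LH)}\le\exp(-3)$, and let $t_i$ be the least integer with $\tau(t_i)\ge iL$.
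We apply Lemma~\ref{lem:track}(i) with $\bar\nu_s(t)=t$.
Define
\[
V(t)\doteq\sum_s\int_0^t\alpha(u)\left|\frac{\ell(d_\mu(s)u)}{\ell(u)}-1\right|du
\qquad\text{or}\qquad
V(t)\doteq\int_0^t\alpha(u)\psi(u)\,du
\]
for stationary or persistent behavior, respectively.
By hypothesis, $V(t)=o(\tau(t))$.

For stationary behavior, Lemma~\ref{lem:track}(ii) lets us replace $D_s(t)$ by $\tau(t)-\tau(d_\mu(s)t)$.
This function lies in $[0,C\phi(t)]$, and its derivative has absolute value at most $V'(t)/\psi(t)$.
For persistent behavior, $D_s(t)$ itself lies in $[0,C\phi(t)]$, and its increments have size at most $C\alpha(t)=CV'(t)/\psi(t)$.
In either case, while $D_s>C\varepsilon$ we have $\phi>\varepsilon$ and so $1/\psi<1+1/\varepsilon$.
The oscillation of $D_s$ on $[t_i,t_{i+1}]$ is therefore at most $C\varepsilon+C_\varepsilon(V(t_{i+1})-V(t_i))+o(1)$.
Fixing a small $\varepsilon$, we obtain
\begin{equation}\label{eq:contract}
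\log\norm{\Phi(t_i,t_{i+1})}\le-1+C\big(V(t_{i+1})-V(t_i)\big)
\end{equation}
for all large $i$.
Since $V(t_i)=o(i)$ and $\Phi$ is bounded within each window, stability follows.

For convergence, summation by parts gives $x_u=\Phi(t_i,u)x_{t_i}+O(\zeta_i)$ for $u\in[t_i,t_{i+1}]$, where
\[
\zeta_i\doteq\sup_{u\ge t_i}\Big\lVert\sum_{j=t_i}^ua_j\xi_j\Big\rVert\to0.
\]
If the behavior is stationary and $\ell$ is slowly varying, the right side of \eqref{eq:contract} tends to $-1$, so $x_t\to0$.
If $\phi$ is bounded, the martingale $\sum_jj^{1/4}a_j\xi_j$ converges, so $\zeta_i=O(t_i^{-1/4})$.
Also $\tau(t)=O(\log t)$, so $\zeta_i=O(\exp(-bi))$ for some $b>0$.
Then \eqref{eq:contract} gives $\norm{x_{t_m}}\le\exp(o(m))\sum_{i\le m}\exp(-(m-i)-bi)\to0$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We begin with two tools.
The first is the standard invariant cone argument.

\begin{lemma}\label{lem:cone}
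Give $U\oplus U'$ the norm $\max(|x|,|x'|)$, and let $b>2\varepsilon>0$.
Suppose each $M_j$ is within $\varepsilon$ of a block diagonal map that multiplies norms by at least $b$ on $U$ and by at most $b-2\varepsilon$ on $U'$.
Then $\norm{M_m\cdots M_1x}\ge(b-\varepsilon)^m|x|$ for all $x\in U$.
In particular, products of matrices close enough to a fixed matrix of spectral radius above one grow exponentially.
\end{lemma}

\begin{proof}
If $|x'|\le|x|$ and $M_j(x,x')=(y,y')$, then $|y|\ge(b-\varepsilon)|x|\ge|y'|$.
The first claim follows by induction.
For the second, split the spectrum into moduli above one and at most one, and use adapted norms.
\end{proof}

The second tool turns growth of $\Phi$ into divergence of the iterates.
In all our counterexamples, the rewards are independent fair signs, independent of the states and actions.
Deterministic rewards $r(s,a)$ produce the same iterates if each action is split into two equally likely copies with rewards $\pm1$.

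\begin{lemma}\label{lem:noise}
Let the rewards be as above and the behavior be as in Lemma~\ref{lem:track}(ii).
From every initialization, $\sup_t\norm{v_t}=\infty$ almost surely on the event
\[
\limsup_{t\to\infty}\ \alpha(t)\sup_{u\ge t}\norm{\Phi(t,u)}=\infty.
\]
\end{lemma}

\begin{proof}
Condition on the states and actions.
Then $v_u$ is affine in the rewards, and for $j<u$ the coefficient of $R_{j+1}$ is $a_j\rho_j\Phi(j+1,u)e_{S_j}$.
Suppose $E\doteq\{\sup_u\norm{v_u}\le M\}$ has positive conditional probability.
Let $E_j$ be its image under flipping $R_{j+1}$.
Approximating $E$ by events that depend on finitely many signs shows that $\Pr(E\triangle E_j)\to0$.
So $E\cap E_j\ne\emptyset$ for all large $j$, which forces
\[
a_j\rho_j\sup_{u>j}\norm{\Phi(j+1,u)e_{S_j}}\le M.
\]
By Borel--Cantelli, for all large $t$ and each $s$ there is $j\in[t,t+C\log t]$ with $S_j=s$ and $\rho_j>0$.
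For this $j$ we have $a_j\rho_j\ge\alpha(t)/C$.
Since $\alpha(t)=o(t^{-1/2})$, we also have $\Phi(t,u)=I+o(1)$ for $t\le u\le j+1$.
The vectors $\Phi(t,j+1)^{-1}e_s=e_s+o(1)$ thus form a well-conditioned basis, and their images under every $\Phi(t,u)$ have norm $O(1/\alpha(t))$.
Hence the limit superior is finite.
\end{proof}

\subsection{A local clock can cause divergence}

\begin{example}[On-Policy Divergence]\label{ex:on}
Let $\alpha_n=a(n+n_0)^{-\beta}$ with $a>0$, $n_0\ge0$, and $\beta\in(1/2,1)$, and let $\eta_0>0$.
There are an MDP and a policy $\pi=\mu$ such that, for every $\eta\ge\eta_0$ and every initialization, differential TD converges almost surely with a global clock and is almost surely unbounded with a local clock.
\end{example}

\begin{proof}
Arrange layers $0,\dots,4$ in a cycle, with $m_i$ states in layer $i$.
From layer $i$, move to a uniform state of the next layer with probability $1/k_i$, and otherwise stay.
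Take
\[
k_i\doteq K^i,\qquad m_i\doteq\lceil K^{b(5-i)}\rceil,\qquad b\doteq\beta/(1-\beta)>1,
\]
with $K$ large.
This chain is irreducible and aperiodic.
For such chains and these learning rates, \citet{blaser2026} prove that on-policy differential TD with a global clock converges almost surely for every $\eta>0$.

With a local clock, $d_\mu(s)\alpha(d_\mu(s)t)/\alpha(t)\to d_\mu(s)^{1-\beta}$.
By Lemma~\ref{lem:track}, the matrices $\Phi$ over windows of $\tau$-length one converge to $\exp(-\diag(d_\mu)^{1-\beta}H)$.
By Lemmas~\ref{lem:cone} \& \ref{lem:noise}, it suffices to find an eigenvalue of $-\diag(d_\mu)^{1-\beta}H$ with positive real part.

On layer $i$, $d_\mu$ is proportional to $k_i/m_i$.
For a vector equal to $x_i$ on layer $i$, the eigenvalue equation is, after a positive rescaling of $\lambda$,
\begin{equation}\label{eq:layers}
(1+k_i^\beta m_i^{1-\beta}\lambda)x_i=x_{i+1}-k_iJ,\qquad J=\eta\sum_im_ix_i.
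\end{equation}
Substitute $\lambda=K^{1-5\beta}\zeta$ and $x_i=K^{i-1}y_i$.
Divide the $i$-th equation by $K^i$ and the last by $\eta m_0/K$.
As $K\to\infty$, the coefficients converge, uniformly in $\eta\ge\eta_0$, to those of
\[
\zeta y_i=y_{i+1}-J\quad(i\le3),\qquad\zeta y_4=-J,\qquad y_0=0.
\]
The determinant of this system in $(y,J)$ is $\pm(1+\zeta+\dots+\zeta^4)$, which has a root with real part $\cos72^\circ>0$.
By Hurwitz's theorem, a root with positive real part persists for large $K$.
\end{proof}

For the exponent $\beta=0.6$ used in the experiments of \citet{antrobius2026}, there is also a three-layer instance.
Take $m=(729,27,1)$, $k=(1,9,81)$, and $\eta=10^{-3}$.
The three numbers $k_i^\beta m_i^{1-\beta}$ coincide, and after rescaling, \eqref{eq:layers} gives
\[
\lambda^3+4.053\lambda^2+13.855\lambda+68.887=0.
\]
This has roots with positive real part because $4.053\times13.855<68.887$.
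Both examples use a single action with random rewards, so they also apply to differential $Q$-learning.

\subsection{One slow state destabilizes a long cycle}

The remaining examples are off-policy.
The action names the next state, the target policy is $\pi(s'|s)=P_\pi(s,s')$, and the behavior policy ignores the current state.
The states $S_t$ are then independent, and we can choose their laws separately from $P_\pi$.

Our \emph{base chain} has sites $0,\dots,n-1$ in a cycle and one more state $h$.
Site $i$ moves to site $i-1$ modulo $n$, except that site $1$ moves to $h$ with probability $z$.
State $h$ moves to site $0$ with probability $1/k$ and otherwise stays.
Site $0$ consists of $N$ copies, entered uniformly, and each other site is a single state.
We set $\eta=\kappa/N$.

Suppose that in \eqref{eq:ode} the clock of $h$ has speed $q$ and all other clocks have speed one.
Zero-sum vectors supported on the copies then decay at rate one.
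On vectors that are constant on the copies, the ODE is $X'=(F(q,z)+O(1/N))X$, where $X\doteq(x_0,\dots,x_{n-1},x_h)$ and
\begin{align*}
(F(q,z)X)_i&\doteq x_{i-1}-x_i-\kappa x_0+z(x_h-x_0)\mathbb I_{\{i=1\}},\\
(F(q,z)X)_h&\doteq qf(X),\qquad f(X)\doteq(x_0-x_h)/k-\kappa x_0.
\end{align*}

\begin{lemma}\label{lem:spectrum}
Let $c\in(0,1)$ and $G\ge1$.
Put $\theta\doteq\sqrt{c/G}$, $k\doteq G/\theta$, and $\kappa\doteq\theta/n$.
For all large $n$ and all $(q,z)\in[c,2]\times[0,1]$, the matrix $F(q,z)$ has a conjugate pair of simple nonreal eigenvalues whose real part exceeds that of every other eigenvalue and is at least
\[
n^{-2}\big(zG(1-q)-21\big).
\]
\end{lemma}

\begin{proof}
Write $y\doteq1/q$, so that $|y-1|\le1/c$.
All estimates below are uniform in $(q,z)$.
Eliminating $x_h$ and applying the matrix determinant lemma gives
\begin{equation}\label{eq:char}
ky\det(\lambda I-F)=(1+ky\lambda)(\lambda+\kappa)\frac{(1+\lambda)^n-1}{\lambda}+zk(y\lambda+\kappa).
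\end{equation}
So for large $n$, an eigenvalue with $\re\lambda\ge-\kappa/2$ satisfies
\begin{equation}\label{eq:lap}
(1+\lambda)^n=1-z+\frac{z}{1+ky\lambda}\left(1+\frac{G(y-1)}{n}\cdot\frac{\lambda}{\lambda+\kappa}\right).
\end{equation}
Suppose $\re\lambda\ge-(G+22)/n^2$.
Then $|\lambda|\le|\lambda+\kappa|$, and the right side has modulus at most $1+O(1/n)$.
Hence $|1+\lambda|^2\le1+O(n^{-2})$, which gives $\lambda=O(1/n)$.

With $\lambda=\zeta/n$, the right side of \eqref{eq:char} equals $(\zeta+\theta)(\exp\zeta-1)/\zeta+O(1/n)$ on bounded sets.
The limit has simple zeros at $-\theta$ and at $2\pi\mathrm ij$ for integers $j\ne0$.
By Rouch\'e's theorem, the eigenvalues of order $1/n$ are simple, and there is exactly one within $O(n^{-2})$ of each such zero divided by $n$.
The one near $-\theta/n$ has real part below $-(G+22)/n^2$.
For the one near $2\pi\mathrm ij/n$, taking the logarithm of the modulus in \eqref{eq:lap} gives
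\[
n^2\re\lambda=-2\pi^2j^2+zG(y-1)\frac{4\pi^2j^2}{\theta^2+4\pi^2j^2}+o(1).
\]
Since $G|y-1|\theta^2\le1$, this is within $1$ of $zG(y-1)-2\pi^2j^2$ for large $n$.
Thus the pair $j=\pm1$ dominates.
The stated bound follows from $y-1\ge1-q$ and $2\pi^2+1<21$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Here $\phi\to\infty$, so $\phi$ is not slowly varying.
By Helly's selection theorem, there are $t_l\to\infty$ such that $\alpha(yt_l)/\alpha(t_l)$ converges pointwise to a positive nonincreasing function $\bar\alpha(y)$ with $y\bar\alpha(y)$ nonconstant.
By monotonicity, $y\bar\alpha(y)$ is also nonconstant on the continuity points of $\bar\alpha$.
Choose two of them with $q\doteq y_1\bar\alpha(y_1)/(y_2\bar\alpha(y_2))<1$.

Apply Lemma~\ref{lem:spectrum} with $c=q$, $G=22/(1-q)$, and $z=1$.
For large $N$, the ODE of the base chain at speed $q$ has an eigenvalue with positive real part.
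Sample every state other than $h$ with the same probability $d$, and sample $h$ with probability $dy_1/y_2$.
For small $\varepsilon$ and large $l$, the relative speed of $h$ is as close to $q$ as we wish while $dt\in[y_2t_l,(1+\varepsilon)y_2t_l]$.
During this interval the other clocks advance by at least $\phi(t_l)/C$.
By Lemmas~\ref{lem:track} \& \ref{lem:cone}, the norm of $\Phi$ reaches $\exp(\phi(t_l)/C)$ within it.
This exceeds every power of $t_l$, while $\alpha(t)\ge1/t$ eventually.
Lemma~\ref{lem:noise} completes the proof.
\end{proof}

\subsection{Fluctuating clocks act like a slow clock}

We will add a state $g$ that receives about $\chi(u)$ visits while each other state receives $u$.
Here $\chi$ is continuous, $\chi(0)=0$, and its slope lies in $[c,1]$ for some $c\in(0,1)$ and is constant on $[0,1]$ and on each $[2^j,2^{j+1}]$.
In the time variable $\sigma=\tau(u)$, define the relative speed of $g$ and its weighted deviation from one by
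\[
w(\sigma)\doteq\frac{\chi'(u)\alpha(\chi(u))}{\alpha(u)},\qquad\Delta(\sigma)\doteq\psi(u)\big(w(\sigma)-1\big).
\]
Then $c\le w\le C$ and $\int_0^\sigma w=\tau(\chi(u))\le\sigma$.
Let $q(\sigma)$ solve
\begin{equation}\label{eq:q}
q'=w-\tfrac12(1+w)q,\qquad q(0)=1.
\end{equation}
Since $q$ always moves toward $2w/(1+w)$, it is Lipschitz and stays in a compact subset of $[c,2)$.
It will be the effective speed of the pair $\{h,g\}$.

\begin{lemma}\label{lem:slow}
If $\int_0^\sigma|\Delta|$ is not $o(\sigma)$, then $\limsup_{\sigma\to\infty}\sigma^{-1}\int_0^\sigma(1-q)>0$.
\end{lemma}

\begin{proof}
Rewrite \eqref{eq:q} as
\begin{equation}\label{eq:q2}
(w-1)(2-q)=2q'+2(q-1).
\end{equation}
Dividing by $2-q$ and integrating gives
\[
2\int_0^\sigma(1-q)=\int_0^\sigma(1-w)+2\int_0^\sigma\frac{(q-1)^2}{2-q}+O(1)\ge\int_0^\sigma(q-1)^2-O(1).
\]
If the conclusion fails, the last integral is $o(\sigma)$.
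As $q$ is Lipschitz, it follows that $\sum_{m\le\sigma}\max_{[m,m+1]}|q-1|=o(\sigma)$, where $m$ ranges over nonnegative integers.

On $u\in[2^j,2^{j+1}]$, both $\alpha(u)$ and $\alpha(\chi(u))$ are monotone and change by a bounded factor.
So $\Delta$ has total variation at most $C\min(1,\phi(2^j))$ there, while $\sigma$ advances by at least $\phi(2^j)/C$.
Hence $\Delta$ has uniformly bounded variation on $\sigma$-intervals of length one.
Multiply \eqref{eq:q2} by $\Delta$, use $\Delta(w-1)\ge\Delta^2$, and integrate $\Delta q'$ by parts to obtain
\[
\int_0^\sigma\Delta^2\le C+C\sum_{m\le\sigma}\max_{[m,m+1]}|q-1|=o(\sigma).
\]
By Cauchy--Schwarz, this contradicts the hypothesis.
\end{proof}

A low average speed does not yet imply growth, because the matrices $F(q,z)$ for different $q$ do not commute.
A rare irregular stretch could turn the growing directions into decaying ones.
This cannot happen at $z=0$, where $h$ has no influence on the cycle.
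We transfer that information to larger $z$ by letting $z$ be complex.

\begin{theorem}[General Counterexample]\label{thm:general}
Suppose $\int_0^\sigma|\Delta|$ is not $o(\sigma)$.
Then there is a problem with independent states and persistent behavior in which the event
\[
\mathcal U\doteq\Big\{\sup_{u\ge t}\norm{\Phi(t,u)}=\infty\text{ for all large }t\Big\}
\]
has positive probability.
If $\chi$ is linear, the behavior is stationary and $\Pr(\mathcal U)=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slow}, there are $\delta\in(0,1)$ and $\sigma_l\to\infty$ with $\int_0^{\sigma_l}(1-q)\ge\delta\sigma_l$.
Apply Lemma~\ref{lem:spectrum} with $G=44/\delta$, and fix a large $n$.
We will choose three more parameters in the order $T$, $p$, $N$.
Constants with subscripts below are deterministic.

\emph{Step 1: a complex neighborhood.}
By compactness, there is an open rectangle $\Omega\subset\mathbb C$ containing $[0,1]$ with the following property.
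For $q\in[c,2]$ and $z$ near $\overline\Omega$, the two rightmost eigenvalues of $F(q,z)$ have real parts above $-1/2$ and strictly above those of all other eigenvalues.
Their sum is then holomorphic in $z$, so its real part $\Lambda(q,z)$ is harmonic.
Moreover,
\begin{equation}\label{eq:Lambda}
\Lambda(q,z)\ge2n^{-2}\big(zG(1-q)-21\big)\qquad\text{for }z\in[0,1].
\end{equation}
Write $\wedge^2M$ for the second exterior power of $M$, whose norm is the product of the two largest singular values of $M$.
The sum above is a simple dominant eigenvalue of the generator of $\wedge^2\exp(TF)$, with a uniform gap.
So there is $C_0\ge0$, independent of $T\ge0$ and of the size of $I$, such that
\begin{equation}\label{eq:frozen}
\log\big\lVert\wedge^2\diag\big(\exp(TF(q,z)),\,0,\,\exp(-T)I\big)\big\rVert\le T\Lambda(q,z)+C_0\quad\text{on }[c,2]\times\overline\Omega.
\end{equation}
Let $\omega$ be the harmonic measure of $\Omega\setminus[1/2,1]$ at the point $0$, restricted to the slit $[1/2,1]$.
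Its mass $\omega_0$ is positive.
Every nonnegative superharmonic function $Q$ on a neighborhood of $\overline\Omega$ satisfies $\int Q\,d\omega\le Q(0)$, and nonnegativity on $\overline\Omega$ is enough \citep[Chapter~4]{ransford1995}.

\emph{Step 2: the problem.}
In the base chain, multiply all probabilities of leaving a site by $p$.
Let $h$ move to site $0$ with probability $2p/k$ and to the new state $g$ with probability $1/2$.
Let $g$ move to $h$ with probability $1/2$.
All remaining probability goes to self-loops, and $\eta=p\kappa/N$.
For small $p$ and $z\in(0,1]$, this defines an irreducible $P_\pi$.

Define $u(t)$ by $(|\fS|-1)u+\chi(u)=t$.
Put $\bar\nu_g(t)=\chi(u(t))$, and put $\bar\nu_s(t)=u(t)$ for $s\ne g$.
Sample the states independently as in Lemma~\ref{lem:track}(ii).
Their law does not depend on $z$, and each $B_t$ is affine in $z$.
Thus $\Phi$ extends to a polynomial in $z\in\mathbb C$.
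The process $Z_t$ in the proof of Lemma~\ref{lem:track} is also affine in $z$, so that lemma holds uniformly on $\overline\Omega$.

\emph{Step 3: eliminating $g$.}
Write \eqref{eq:ode} in the time $\sigma=\tau(u(t))$.
Zero-sum vectors on the copies decay at rate $p$.
On vectors constant on the copies, omit the $O(1/N)$ term for now and put $Y\doteq(x_g-x_h)/2+p\kappa x_0$.
Then
\[
x_h'=Y+2pf(X),\qquad x_g'=-wY,\qquad Y'=-\tfrac12(1+w)Y-pf(X)+O(p^2\norm X).
\]
Define $W$ by $\sqrt p\,W\doteq Y+(2-q)pf(X)$.
When we differentiate this expression, \eqref{eq:q} cancels the multiples of $pf(X)$, leaving
\[
X'=pF(q(\sigma),z)X+\sqrt p\,We_h,\qquad W'=-\tfrac12(1+w)W+O\big(p|W|+p^{3/2}\norm X\big).
\]
Cut the $\sigma$-axis into windows $[jT/p,(j+1)T/p]$.
Let $\Xi_j(z)$ be the transition matrix of $X'=pF(q(\sigma),z)X$ across window $j$.
If $(X,W)$ has norm one at the start of a window, Gr\"onwall's inequality bounds both $\sup\norm X$ and $\int|W|$ by $C_T$ for small $p$.
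So the transition matrix of $(X,W)$ is within $C_T\sqrt p$ of $\diag(\Xi_j,0)$.

Let $M_j(z)$ be the matrix $\Phi$ across window $j$, with endpoints rounded to integer times.
We express it in the coordinates given by $X$, $W$, and the zero-sum part.
For fixed $p$ and $N$, these coordinates are independent of $z$ and equivalent to the original ones uniformly in time.
Lemma~\ref{lem:track} gives, almost surely as $j\to\infty$,
\begin{equation}\label{eq:window}
\sup_{z\in\overline\Omega}\big\lVert M_j(z)-\diag\big(\Xi_j(z),\,0,\,\exp(-T)I\big)\big\rVert\le C_T\sqrt p+C_{T,p}/N+o(1).
\end{equation}

\emph{Step 4: an upper bound for all $z$.}
Let $q^{(i)}$ be obtained by averaging $q$ over consecutive intervals of length $2^i$.
Passing to a subsequence of $\{\sigma_l\}$, we may assume that $E_i\doteq\lim_l\sigma_l^{-1}\int_0^{\sigma_l}(q^{(i)})^2$ exists for every $i$.
The numbers $E_i$ are nonincreasing and nonnegative, so orthogonality gives
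\[
\lim_l\frac1{\sigma_l}\int_0^{\sigma_l}\big(q^{(i)}-q^{(2i)}\big)^2=E_i-E_{2i}\longrightarrow0\qquad(i\to\infty).
\]
Take $p=T4^{-i}$.
On window $j$, $q^{(2i)}$ is then a constant $\bar q_j$.
Since $F$ is affine in $q$, integration by parts gives
\[
\norm{\Xi_j(z)-\exp(TF(\bar q_j,z))}\le C_T\Big(2^{-i}+4^{-i}\int_{\text{window }j}|q^{(i)}-q^{(2i)}|\Big).
\]
Combine this with \eqref{eq:frozen} and \eqref{eq:window}, and put $m_l\doteq\lfloor\sigma_l4^{-i}\rfloor$.
For fixed $T$, if $i$ and then $N$ are large enough, there are $\varepsilon_j\ge0$ with
\begin{equation}\label{eq:upper}
\log\norm{\wedge^2M_j(z)}\le T\Lambda(\bar q_j,z)+C_0+\varepsilon_j\ \text{ on }\overline\Omega,\qquad\limsup_l\frac1{m_l}\sum_{j<m_l}\varepsilon_j\le1.
\end{equation}

\emph{Step 5: a lower bound at $z=0$.}
The matrix $F(q,0)$ is block triangular.
Its cycle block does not depend on $q$ and contains the dominant pair, so $\Lambda(q,0)$ is a constant $\Lambda_0$.
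Let $U$ be the real invariant plane of this pair within the cycle block, and put $b\doteq\exp(T\Lambda_0/2)$.
In a suitable norm, the cycle block of every $\Xi_j(0)$ acts on $U$ as $b$ times a rotation.

For large $T$, the rest of the cycle block has norm at most $b/2$.
The same bound holds for $\exp(-T)$ and for the $(h,h)$ entry of $\Xi_j(0)$, which is at most $\exp(-Tc/k)$.
The other entries in row $h$ are bounded by $C_T$, and rescaling the coordinate $x_h$ makes their contribution at most $b/8$.
For large $i$, $N$, and $j\ge j_0$, the error in \eqref{eq:window} is also at most $b/8$ in this norm.
Since $\dim U=2$, Lemma~\ref{lem:cone} with $\varepsilon=b/4$ gives
\begin{equation}\label{eq:lower}
\log\norm{\wedge^2(M_{m-1}\cdots M_{j_0})(0)}\ge(m-j_0)(T\Lambda_0-1)-O(1).
\end{equation}

\emph{Step 6: growth for many $z$.}
Write $\Pi_l\doteq M_{m_l-1}\cdots M_{j_0}$ and
\[
Q_l(z)\doteq\sum_{j=j_0}^{m_l-1}\big(T\Lambda(\bar q_j,z)+C_0+\varepsilon_j\big)-\log\norm{\wedge^2\Pi_l(z)}.
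\]
The logarithm of the norm of a holomorphic matrix function is subharmonic, so $Q_l$ is superharmonic.
It is nonnegative on $\overline\Omega$ by \eqref{eq:upper}.
By \eqref{eq:upper} and \eqref{eq:lower}, $Q_l(0)\le(C_0+3)m_l$ for large $l$.
Step~1 and Markov's inequality then give $Q_l(z)\le2(C_0+3)m_l/\omega_0$ on a subset of $[1/2,1]$ of $\omega$-measure at least $\omega_0/2$.

For $z\ge1/2$ we have $zG\delta\ge22$.
So \eqref{eq:Lambda} and the choice of $\sigma_l$ give $\sum_j\Lambda(\bar q_j,z)\ge m_l/n^2$ for large $l$.
On the subset above, therefore,
\[
\log\norm{\wedge^2\Pi_l(z)}\ge m_l\left(\frac T{n^2}-\frac{2(C_0+3)}{\omega_0}\right)\ge m_l,
\]
provided $T$ was chosen large enough.
This is possible because $n$, $C_0$, and $\omega_0$ do not depend on $T$.

The points $z$ for which this bound holds infinitely often have $\omega$-measure at least $\omega_0/2$.
At each of them $\mathcal U$ occurs, since a product that is unbounded from one starting time is unbounded from every later one.
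This holds for almost every sample path.
By Fubini's theorem, some fixed $z\in[1/2,1]$ has $\Pr(\mathcal U)>0$.

Finally, suppose $\chi$ is linear, so that the states are i.i.d.
Permuting finitely many of them leaves $\Phi(t,u)$ unchanged for all large $t$, and hence preserves $\mathcal U$.
The zero-one law of \citet{hewitt1955} gives $\Pr(\mathcal U)=1$.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:main} \& \ref{thm:persistent}]
If \eqref{eq:sv} fails for some $c$, take $\chi(u)=cu$.
Then $\Delta=\ell(cu)/\ell(u)-1$ and $d\sigma=\alpha(u)\,du$.
Theorem~\ref{thm:general} shows that the schedule is not stable, and Lemma~\ref{lem:noise} shows that it is divergent.

If \eqref{eq:zero} fails, choose $c>0$ with $c\,\alpha(u/4)\le\alpha(u)/2$ for all $u$.
Let $\chi'=c$ on the intervals $[2\cdot4^j,4^{j+1}]$ for $j\ge0$, and let $\chi'=1$ elsewhere.
Then $\chi(u)\ge u/4$, so $w\le1/2$ and $|\Delta|\ge\psi/2$ on these intervals.
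The function $\alpha\psi$ changes by a bounded factor when its argument doubles, and $\tau(4u)\le4\tau(u)$.
Hence $\int_0^\sigma|\Delta|$ is not $o(\sigma)$.
Theorem~\ref{thm:general} and Lemma~\ref{lem:noise} apply again.
\end{proof}

\section{Related Work}

Our starting point is \citet{antrobius2026}, who construct a problem in which the global-clock ODE of differential TD is unstable.
From their example we take the idea of combining a cycle, a heavily replicated state, and a state with a self-loop.
Their ODE has constant coefficients, and their instability comes from a large fixed imbalance between states.
Theorem~\ref{thm:general} must exploit an imbalance that may be arbitrarily small, have mean zero, and follow no regular pattern.
\citet{chen2025} also separate the two clocks, for a different average-reward algorithm, and interpret local rates of order $1/n$ as implicit importance sampling.
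In both papers the local clock is the one that succeeds.
Example~\ref{ex:on} gives the opposite separation.

Sufficient conditions for local clocks go back to \citet{borkar1998} and \citet{abounadi2001}.
The most general versions we know are those of \citet{yu2024,yu2025}, which cover control in weakly communicating problems.
They verify the balance condition for rates $1/n$, $1/(n\log n)$, and $(\log n)/n$, and observe that $1/(n\log n)$ needs only positive visitation frequencies.
Our positive results use the same idea of comparison with the synchronous ODE, but require balance only on average.
That polynomial rates violate these sufficient conditions is known.
We have not found an earlier necessary condition on the schedule.
Step decay satisfies every condition these works place on the schedule alone, so their additional condition on random ratios cannot simply be dropped.

The use of subharmonicity to bound Lyapunov exponents from below is due to \citet{herman1983}.
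\citet{avila2011} regularizes exponents by averaging over a parameter against harmonic measure, and Step~6 follows that line of thought.
Step~4 is a standard energy increment argument, and the change of variables in Step~3 is a corrector from homogenization theory.

\section{Conclusion}

A local clock stabilizes differential TD in every finite problem exactly when $1+n\alpha_n$ is slowly varying on average.
This excludes polynomial rates and geometric step decay, and for polynomial rates a local clock can break an on-policy algorithm that otherwise converges.
Under changing behavior, the schedule must be smaller than $1/n$ on average.

These are worst-case statements.
The general counterexamples choose $\eta$ together with the MDP, and they can be very large and diverge very slowly.
Our characterization of stability is complete under Assumption~\ref{ass}.
For convergence with arbitrary rewards, one class of schedules remains open: those for which $\ell$ is slowly varying only on average, $n\alpha_n$ is unbounded, and $n\alpha_n/\log n$ does not tend to infinity.
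There, rare bursts of imbalance compete with the decay of the reward noise.
An exact condition for differential $Q$-learning is also open, although Example~\ref{ex:on} already rules out polynomial rates for it.

\end{document}
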